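# Products of Marginals from the Point of View of Information Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The factorization formula of a Bayesian network, or of an equivalent chain graph, can be written as a product of powers of marginals. Whichever strictly positive distribution supplies the marginals, the product has total mass one. We determine all real exponents for which the mass never exceeds one. They are described by two conditions: the existence of a flow in the lattice of subsets, and the validity of a linear inequality for entropies. Among solutions which count every variable once, the integer ones are exactly the Bayesian networks. For four or more variables the real ones do not form a polytope.

Every linear information inequality, of Shannon type or not, yields such a formula. Hence it holds at single configurations, up to an error with an exponential tail bound independent of the state spaces. For balanced inequalities the worst tail is found exactly. A maximal version of the result shows that every information inequality with computable coefficients holds for prefix Kolmogorov complexity up to an additive *constant*, in place of the known logarithmic term.

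## 1 INTRODUCTION

Studený (1998) explains the factorization formula of a chain graph by means of experts. Each expert supplies a conditional probability table for an area of competence, the areas are arranged in a chain, and the tables are multiplied. If the graph is Markov equivalent to a Bayesian network, the product can be rewritten as a ratio of marginals. His example is

$$\frac{P^{ab}\, P^{bc}}{P^b} \cdot \frac{P^{ad}\, P^{de}}{P^a\, P^d} \cdot \frac{P^{bdef}\, P^{fg}}{P^{bde}\, P^f}.$$

He applies this expression to Markovian distributions $P$, which it reproduces. However, it sums to one for every strictly positive $P$. A function whose sum is at most one defines a code by Kraft's inequality. Thus the formula gives a way of storing configurations even when the model is wrong. This raises three questions.

1. Is the chain of experts necessary? Which weighted products of tables, and which products of real powers of marginals, never have mass above one?

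2. By Hölder's inequality, geometric means of formulas of Bayesian networks have this property. Are there essentially different examples?

3. What do such formulas say about a single configuration and the length of its shortest description?

Section 2 fixes the notation. In Section 3 we compute the largest mass of any formula on any given state spaces, which answers the first question. For non-negative exponents the answer is the generalized Hölder inequality (Finner 1992), whose duality with entropy inequalities is well known (Friedgut 2004; Carlen and Cordero-Erausquin 2009). Once denominators are allowed, the entropy inequality is no longer sufficient. The missing conditions turn out to be the "specific" constraints which Studený and Vomlel (2011) introduced for learning Bayesian networks.

Section 4 treats the second question. Integer exponents give nothing beyond Bayesian networks, while real exponents give infinitely many new extreme formulas.

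Section 5 treats the third question and contains the main consequences. Theorem 5.1 gives the exact worst-case probability that a balanced information inequality is violated by $t$ bits at a random configuration. Theorem 5.3 sharpens the theorem of Hammer et al. (2000) that entropy and Kolmogorov complexity obey the same linear inequalities up to a logarithmic error. For prefix complexity a constant error is known for inequalities of Shannon type, see (Shen et al. 2017). We obtain it for all inequalities with computable coefficients. I am not aware of an earlier proof of either theorem.

## 2 BASIC CONCEPTS

Let $N$ be a set of $n\geq 1$ variables. We write $AB$ for $A\cup B$. Logarithms are binary.

### 2.1 PROBABILITY AND ENTROPY

A *distribution* over $N$ consists of non-empty finite state spaces $\mathbf X_i$, $i\in N$, and a probability function $P$ on $\mathbf X_N=\prod_i\mathbf X_i$. Its marginal for $S\subseteq N$ is $P^S$, where $P^\emptyset\equiv 1$. The entropy of $P^S$ is $H_P(S)$. The uniform distribution is denoted by $U$.

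A *vector* is a real function $w$ on the non-empty subsets of $N$. The basic vectors are $\delta_S$, and we put $\delta_\emptyset=0$. For a class $\mathcal A$ of non-empty sets and a set $T\ne\emptyset$ let

$$w(\mathcal A)=\sum_{S\in\mathcal A}w(S),\qquad c_w(T)=\sum_{S\supseteq T}w(S),\qquad \langle w,H_P\rangle=\sum_S w(S)H_P(S).$$

We call $w$ *homogeneous* if $c_w(\{i\})=1$ for all $i$, and *balanced* if $c_w(\{i\})=0$ for all $i$. A class of non-empty sets is *ascending* if it is closed under supersets. The empty class is allowed.

A vector $u$ is an *information inequality* if $\langle u,H_P\rangle\ge 0$ for all distributions over $N$. It is of *Shannon type* if this remains true with $H_P$ replaced by any non-decreasing submodular function vanishing at $\emptyset$. The *depth* of a vector $u$ is

$$\kappa(u)=\max\{-u(\mathcal A)\,;\ \mathcal A\text{ ascending}\}\ \ge 0 .$$

### 2.2 FORMULAS AND PANELS

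The *formula* with exponents $w$ assigns to $P$ the function

$$P_w(\mathbf x)=\prod_{S}P^S(\mathbf x_S)^{w(S)}\quad\text{if }P(\mathbf x)>0,\qquad P_w(\mathbf x)=0\quad\text{otherwise}.$$

Its *mass* is $Z_w(P)=\sum_{\mathbf x}P_w(\mathbf x)$. We call $w$ *subnormalized* if $Z_w(P)\le 1$ for all distributions over $N$.

Note that $Z_w(P)\le\liminf_{\varepsilon\to0} Z_w((1-\varepsilon)P+\varepsilon U)$, because the terms on the support of $P$ converge. Hence the supremum of the mass is unchanged if only strictly positive distributions are admitted.

An *expert* $e=(A_e|B_e)$ is a pair of disjoint sets, where the *area* $A_e$ is non-empty. A *table* for $e$ is a function $k_e(\mathbf x_{A_e}|\mathbf x_{B_e})\ge0$ whose sum over $\mathbf x_{A_e}$ is at most one for every $\mathbf x_{B_e}$. A *panel* is a finite list of experts with weights $\eta_e>0$; repetitions are allowed. A *pool* of the panel is a product $\prod_e k_e^{\eta_e}$ of tables, which need not be mutually consistent. The *vector of the panel* is

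$$w=\sum_e\eta_e\,(\delta_{A_eB_e}-\delta_{B_e}).$$

Observe that $c_w(\{i\})$ is the total weight of the experts whose area contains $i$.

A directed graph $D$ gives the panel of experts $(i|pa_D(i))$ with unit weights. Its vector is denoted by $w_D$. The ratios of marginals in (Studený 1998) are the formulas $w_D$ with $D$ acyclic.

## 3 TOTAL MASS

We first treat pools, and then decide which formulas come from panels. For fixed state spaces put

$$\Delta_w=\max_P\ \bigl(H_P(N)-\langle w,H_P\rangle\bigr),$$

where $P$ runs over all distributions on $\mathbf X_N$.

### 3.1 POOLS

The following lemma is an instance of the Gibbs variational principle. Richardson and Halpern (2021) use the same principle to relate weighted products of tables to the quantity $\langle w,H_P\rangle-H_P(N)$. A related bound for inequalities of Shannon type appears in (Abo Khamis et al. 2025).

LEMMA 3.1 *Fix the state spaces and a panel with vector $w$. Then the largest total mass of a pool and the maximum of $Z_w(P)$ both equal $2^{\Delta_w}$.*

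**Proof:** Take a pool of mass $Z>0$ and put $Q=Z^{-1}\prod_e k_e^{\eta_e}$. Gibbs' inequality, applied for each $\mathbf x_{B_e}$, gives $E_Q\log k_e\le H_Q(B_e)-H_Q(A_eB_e)$. Therefore

$$\log Z=H_Q(N)+\sum_e\eta_e\,E_Q\log k_e\ \le\ H_Q(N)-\langle w,H_Q\rangle\ \le\ \Delta_w .$$

Given $P$, the pool of its conditional probabilities $P_{A_e|B_e}$ equals $P_w$ on the support of $P$. So this pool has mass at least $Z_w(P)$. Finally, Jensen's inequality gives

$$\log Z_w(P)=\log E_P\,(P_w/P)\ \ge\ E_P\log (P_w/P)=H_P(N)-\langle w,H_P\rangle ,$$

and the right-hand side attains the value $\Delta_w$. □

### 3.2 PRODUCTS OF MARGINALS

For homogeneous vectors the next lemma is due to Studený and Haws (2013).

LEMMA 3.2 *A vector $w$ is the vector of a panel iff $w(\mathcal A)\ge0$ for every ascending class $\mathcal A$. In that case the areas can be chosen to be singletons, with integer weights if $w$ is integer.*

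**Proof:** Each $\delta_{AB}-\delta_B$ has a non-negative sum on every ascending class, which gives necessity.

For sufficiency, consider the network whose nodes are all subsets of $N$, with an arc of unlimited capacity from $B\cup\{i\}$ to $B$ whenever $i\notin B$. Give $S\neq\emptyset$ the supply $w(S)$, and give $\emptyset$ the supply $-\sum_S w(S)$. A non-negative flow meeting these supplies is a panel with singleton areas and vector $w$.

By the feasibility theorem for flows (Gale 1957), such a flow exists iff every set of nodes which no arc enters has non-negative total supply. The flow can be chosen integer if the supplies are integer. A set which no arc enters is either an ascending class or the whole network, whose total supply is zero. □

THEOREM 3.1 *Fix state spaces with at least two elements each. Then*

$$\sup_P Z_w(P)=\begin{cases}2^{\Delta_w}&\text{if }w(\mathcal A)\ge0\text{ for every ascending }\mathcal A,\\ \infty&\text{otherwise.}\end{cases}$$

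*Consequently, $w$ is subnormalized iff*

*(a) $w(\mathcal A)\ge0$ for every ascending class $\mathcal A$, and*

*(b) $w-\delta_N$ is an information inequality.*

**Proof:** The first case follows from Lemmas 3.1 and 3.2.

Suppose that $w(\mathcal A)<0$ for an ascending $\mathcal A$, and fix a configuration $\mathbf z$. For every $T\subseteq N$ outside $\mathcal A$, including $T=\emptyset$, choose a configuration which agrees with $\mathbf z$ exactly on $T$. Let $R$ be uniform on the chosen configurations. Since $\mathcal A$ is ascending, $R^S(\mathbf z_S)=0$ iff $S\in\mathcal A$.

Put $P=(1-\varepsilon)R+\varepsilon U$ and let $\varepsilon\to0$. Then $P^S(\mathbf z_S)$ is a constant multiple of $\varepsilon$ for $S\in\mathcal A$, and has a positive limit for the other sets $S$. Hence $P_w(\mathbf z)$ is of order $\varepsilon^{w(\mathcal A)}$, which tends to infinity.

The last assertion follows, because (b) says that $\Delta_w\le0$ for all state spaces. □

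In particular, subnormalized vectors form a closed convex set.

EXAMPLE 3.1 Neither condition implies the other. The formula $(P^aP^b)^2/P^{ab}$ over two variables satisfies (b), but its mass is unbounded. The formula $P^{ab}P^{bc}P^{ac}/(P^aP^bP^c)$ over three variables satisfies (a), as it comes from the panel $(a|b),(b|c),(c|a)$. Its mass is $q$ when the three variables are equal and uniform on $q$ values.

Condition (a) can always be met by moving towards $\delta_N$.

COROLLARY 3.1 *Let $u$ be a vector and $\lambda>0$. Then $\delta_N+\lambda u$ is subnormalized iff $u$ is an information inequality and $\lambda\,\kappa(u)\le1$.*

**Proof:** Every non-empty ascending class $\mathcal A$ contains $N$, so (a) reads $1+\lambda u(\mathcal A)\ge0$. □

*Remark* Subnormalized formulas behave as factorization formulas should. Let $w$ be subnormalized and put $g=\langle w,H_P\rangle-H_P(N)$. Place the missing mass of $P_w$ on an additional point. Then $g$ is the relative entropy of $P$ with respect to the resulting distribution, and Pinsker's inequality gives

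$$\sum_{\mathbf x}|P(\mathbf x)-P_w(\mathbf x)|\le\sqrt{2g\ln 2}.$$

So $g=0$ implies $P=P_w$, and the converse is immediate. By Corollary 3.1, equality in any information inequality is thus equivalent to a product formula. For structural imsets this equivalence is proved in (Studený 2005).

## 4 BAYESIAN NETWORKS AMONG SUBNORMALIZED FORMULAS

This section locates the formulas of Bayesian networks within the set just described.

### 4.1 INTEGER EXPONENTS

We begin with the experts of (Studený 1998), but omit the assumption that they are ordered.

PROPOSITION 4.1 *Consider a panel with unit weights whose areas partition $N$. Fix state spaces with at least $q\ge2$ elements each. The largest mass of a pool equals the largest number of solutions of a system*

$$\mathbf x_{A_e}=f_e(\mathbf x_{B_e})\quad\text{for all }e,$$

*taken over all functions $f_e$. This number is $1$ if the experts can be ordered so that each $B_e$ lies in the union of the preceding areas. Otherwise it is at least $q$.*

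**Proof:** The mass is an affine function, with non-negative coefficients, of each column $k_e(\cdot\,|\mathbf x_{B_e})$. So the columns can be replaced one at a time by point masses without decreasing it. For such tables the mass is the number of solutions of the corresponding system.

Draw an arrow $e\to e'$ if $A_e$ meets $B_{e'}$. If there is no directed cycle, the required ordering exists and every system has exactly one solution.

Otherwise choose a directed cycle, and label $q$ values of every variable by $1,\dots,q$. Let each expert on the cycle read one variable from the area of its predecessor and copy the label, if there is one, to all variables of its own area. Let the other experts use constant functions. Each of the $q$ labels then gives a solution. □

For singleton areas and $q$ states per variable, the logarithm of this number to base $q$ is the guessing number of the graph (Riis 2007).

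THEOREM 4.1 *(i) Let $w$ be integer and homogeneous, and fix state spaces with at least $q\ge2$ elements each. Then either $w=w_D$ for an acyclic directed graph $D$, or $\sup_P Z_w(P)\ge q$.*

*(ii) A real vector $w$ satisfies $Z_w(P)=1$ for all strictly positive distributions over $N$ iff $w=w_D$ for an acyclic directed graph $D$.*

**Proof:** (i) Suppose that the supremum is finite. By Theorem 3.1 and Lemma 3.2, $w$ comes from a panel with singleton areas and integer weights. By homogeneity each variable is the area of exactly one expert, whose weight is one. Apply Lemma 3.1 and Proposition 4.1.

(ii) Sufficiency follows by summing out the variables in reverse order. Conversely, $Z_w(U)=\prod_i|\mathbf X_i|^{1-c_w(\{i\})}$, so $w$ is homogeneous. For $|T|\ge2$ take

$$P(\mathbf x)=2^{-n}\Bigl(1+\tfrac12\prod_{i\in T}\mathbf x_i\Bigr)\quad\text{on }\{-1,1\}^N .$$

Then

$$Z_w(P)=\tfrac12\left[(3/2)^{c_w(T)}+(1/2)^{c_w(T)}\right].\tag{1}$$

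This is strictly convex in $c_w(T)$ and equals one at $0$ and $1$. Hence $c_w$ is integer. By Möbius inversion so is $w$, and (i) applies. □

Part (i) is a quantitative counterpart of the lattice point theorem of Studený and Haws (2013). In their terminology $c_{w_D}$ is the characteristic imset of $D$, and $\delta_N-w_D$ is its standard imset without the entry for $\emptyset$.

### 4.2 REAL EXPONENTS

Let $\mathbf S_N$ be the set of homogeneous subnormalized vectors. By (1) its members satisfy $0\le c_w\le1$, so it is compact and convex. We use four published results.

- For $n\le3$ every information inequality is of Shannon type (Zhang and Yeung 1997).
- For $n\ge4$ the cone of information inequalities is not finitely generated (Matúš 2007).
- Every information inequality is the sum of a balanced one and a non-negative combination of the vectors $\delta_N-\delta_{N\setminus\{i\}}$ (Chan 2003).
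- For $n\le4$ the convex hull of the vectors $w_D$, $D$ acyclic, consists of the homogeneous $w$ which satisfy (a) and for which $w-\delta_N$ is of Shannon type (Studený and Vomlel 2011).

THEOREM 4.2 *For $n\le3$ the set $\mathbf S_N$ is the convex hull of the vectors of Bayesian networks. For $n\ge4$ it has infinitely many extreme points.*

**Proof:** The first claim follows from Theorem 3.1 and the first and last results above.

By Corollary 3.1, the cone generated by $\mathbf S_N-\delta_N$ is exactly the cone of balanced information inequalities. If $\mathbf S_N$ had finitely many extreme points, this cone would be finitely generated. By Chan's result the cone of all information inequalities would be finitely generated too, which is false for $n\ge4$. □

Thus condition (b) cannot be replaced by a finite list of linear constraints.

EXAMPLE 4.1 Let $N=\{a,b,c,d\}$. The inequality of Zhang and Yeung (1998), which is not of Shannon type, is the balanced vector

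$$u=3\delta_{ac}+3\delta_{ad}+3\delta_{cd}+\delta_{bc}+\delta_{bd}-\delta_a-2\delta_c-2\delta_d-\delta_{ab}-4\delta_{acd}-\delta_{bcd}.$$

An ascending class containing $a$, $c$ or $d$ contains $ac$, $cd$ or $ad$, respectively, and the pair outweighs the singleton. The other negative coefficients sum to $-6$. This value is attained by the class generated by $ab$, $acd$ and $bcd$. So $\kappa(u)=6$, and

$$\sum_{\mathbf x}P^{abcd}\left[\frac{(P^{ac}P^{ad}P^{cd})^3\,P^{bc}P^{bd}}{P^a\,(P^cP^d)^2\,P^{ab}\,(P^{acd})^4\,P^{bcd}}\right]^{1/6}\le1 .$$

With any larger exponent in place of $1/6$ the sum is unbounded, already for binary variables. The formula is not a geometric mean of formulas of Bayesian networks, since every $w_D-\delta_N$ with $D$ acyclic is of Shannon type.

## 5 SINGLE CONFIGURATIONS

An information inequality $u$ is a statement about the mean of

$$\ell_u(\mathbf x)=-\sum_S u(S)\log P^S(\mathbf x_S),\qquad P(\mathbf x)>0 .$$

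We now show that it also controls the individual values. The usual passage from means to individual objects splits the space into almost uniform pieces, see (Hammer et al. 2000; Alon et al. 2007). This costs a term which grows with the state spaces. Subnormalized formulas avoid that cost.

### 5.1 PROBABILITY OF VIOLATION

THEOREM 5.1 *Let $u$ be an information inequality and $t>0$. Then every distribution over $N$ satisfies*

$$P(\ell_u\le -t)\le 2^{-t/\kappa(u)},$$

*where the right-hand side is read as $0$ if $\kappa(u)=0$. If $u$ is balanced and non-zero, then $\kappa(u)>0$ and*

$$\sup_P\,P(\ell_u\le -t)=2^{-t/\kappa(u)} .$$

**Proof:** Write $\kappa=\kappa(u)$. For $w=\delta_N+\lambda u$ we have $Z_w(P)=E_P\,2^{-\lambda\ell_u}$. By Corollary 3.1 this is at most one whenever $\lambda>0$ and $\lambda\kappa\le1$. Markov's inequality gives the upper bound.

Let $u$ be balanced. If $\kappa=0$, then by Lemma 3.2 $u$ comes from a panel with singleton areas. Its total weight is $\sum_i c_u(\{i\})=0$, so $u=0$.

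Now let $\kappa>0$ and take an ascending $\mathcal A$ with $u(\mathcal A)=-\kappa$. Give every variable the state space $\mathbb Z_q^{\mathcal A}$, so that $\mathbf x_i$ has one coordinate $\mathbf x_{i,T}$ for each $T\in\mathcal A$. Consider the sums

$$\sum_{i\in T}\mathbf x_{i,T},\qquad T\in\mathcal A .$$

Let $R$ be uniform on the configurations for which all these sums vanish. Let $F$ be the set of configurations for which none of them vanishes.

A set $S\notin\mathcal A$ contains no member of $\mathcal A$, and hence $R^S=U^S$. For $S\in\mathcal A$ and $\mathbf x\in F$ we have $R^S(\mathbf x_S)=0$. Put $\varepsilon=2^{-t/\kappa}$ and $P=(1-\varepsilon)R+\varepsilon U$. On $F$ the marginal $P^S$ equals $\varepsilon U^S$ for $S\in\mathcal A$, and equals $U^S$ otherwise. The factors $U^S$ cancel in $\ell_u$ because $u$ is balanced. Hence

$$\ell_u=-u(\mathcal A)\log\varepsilon=-t\quad\text{on }F .$$

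Finally, $P(F)=\varepsilon(1-1/q)^{|\mathcal A|}$ tends to $\varepsilon$ as $q\to\infty$. □

If $u$ is not an information inequality, the supremum is $1$. This follows from the law of large numbers, applied to independent repetitions of a violating distribution. Thus the worst tail of a non-zero balanced vector depends only on its validity and its depth. For the inequality in Example 4.1 it is exactly $2^{-t/6}$.

### 5.2 GROWING MEASURES

Formulas with denominators are not monotone, so the product can decrease while mass is being added to a measure. We need to bound the largest value which each configuration reaches during such a process. Here it is essential that Lemma 3.1 allows inconsistent tables.

For a function $m\ge0$ on $\mathbf X_N$ with sum at most one, define $m^S$ and $m_w$ as for distributions, keeping the convention $m^\emptyset\equiv1$.

THEOREM 5.2 *Let $v$ be subnormalized, let $0<\alpha<1$, and put*

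$$w=(1-\alpha)v+\alpha\delta_N,\qquad s=\sum_i c_v(\{i\}),\qquad \sigma=\alpha+(1-\alpha)s .$$

*For all state spaces and all functions $0\le m_1\le\dots\le m_r$ on $\mathbf X_N$ with $\sum_{\mathbf x} m_r(\mathbf x)\le1$,*

$$\sum_{\mathbf x}\ \max_j\ (m_j)_w(\mathbf x)\ \le\ (\sigma/\alpha)^{\sigma}.$$

**Proof:** By Theorem 3.1 and Lemma 3.2, $v$ comes from a panel with singleton areas. Its weights $\eta_e$ sum to $s$. We have $s>0$, because the zero vector is not subnormalized. Put $\theta=\alpha/\sigma\in(0,1)$, $m=m_r$ and $m_0=0$.

For disjoint sets $A\ne\emptyset$ and $B$ define

$$k_{A|B}=\theta\,\max_j\ \frac{m_j^{AB}}{m_j^B}\left(\frac{m_j^B}{m^B}\right)^{\theta}.$$

The maximum is taken pointwise over those $j$ for which $m_j^{AB}>0$. It is zero if there is no such $j$.

We claim that $k_{A|B}$ is a table. For $B=\emptyset$ it equals $\theta m^A$. For $B\neq\emptyset$ fix $\mathbf x_B$ with $m^B(\mathbf x_B)>0$ and put $y_j=m_j^B(\mathbf x_B)$. Since $y^{\theta-1}$ is decreasing in $y$, every $j$ with $y_j>0$ satisfies

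$$m_j^{AB}\,y_j^{\theta-1}\le\sum_{l:\,y_l>0}\bigl(m_l^{AB}-m_{l-1}^{AB}\bigr)\,y_l^{\theta-1}.$$

The right-hand side does not depend on $j$. Its sum over $\mathbf x_A$ is

$$\sum_{l:\,y_l>0}(y_l-y_{l-1})\,y_l^{\theta-1}\le\int_0^{y_r}y^{\theta-1}\,dy=y_r^\theta/\theta ,$$

which proves the claim. It follows that for $B\ne N$ the function $g_B=m^B\,k_{N\setminus B|B}$ is a table for the expert $(N|\emptyset)$.

Now fix $\mathbf x$ and $j$ with $m_j(\mathbf x)>0$, and evaluate all functions at $\mathbf x$. Put $\rho_e=m_j^{B_e}/m^{B_e}$. The definition of the tables gives two bounds:

$$\frac{m_j^{A_eB_e}}{m_j^{B_e}}\le\theta^{-1}\,k_{A_e|B_e}\,\rho_e^{-\theta},\qquad\quad m_j\le\theta^{-1}\,g_{B_e}\,\rho_e^{1-\theta}.$$

Raise the first to the power $(1-\alpha)\eta_e$ and the second to the power $\alpha\eta_e/s$, and multiply over all $e$. The left-hand sides give $(m_j)_w$. The factors $\rho_e$ cancel, since $(1-\alpha)\theta=\alpha(1-\theta)/s$. Therefore

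$$(m_j)_w\ \le\ \theta^{-\sigma}\prod_e k_{A_e|B_e}^{(1-\alpha)\eta_e}\ g_{B_e}^{\alpha\eta_e/s}.$$

The product on the right does not depend on $j$. It is a pool of a panel with vector $w$. This vector is subnormalized, being a convex combination of $v$ and $\delta_N$. By Lemma 3.1 the pool has mass at most one. □

### 5.3 PREFIX COMPLEXITY

Now let every variable range over finite binary strings. Write $K(\mathbf x_S)$ for the prefix Kolmogorov complexity of the tuple $\mathbf x_S$. We use Levin's coding theorem in the following form, see (Shen et al. 2017). The function $2^{-K}$ is lower semicomputable and has sum at most one. Moreover, every non-negative lower semicomputable function with a finite sum is bounded by a constant multiple of $2^{-K}$.

Hammer and Shen (1998) used this theorem to connect a particular inequality for $K$ with the Cauchy–Schwarz inequality. In the presence of denominators their argument meets an obstacle, because a quotient of lower semicomputable functions need not be lower semicomputable. Theorem 5.2 removes it.

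THEOREM 5.3 *Let $u$ be a vector with computable (for example, rational) coefficients. Then $u$ is an information inequality iff there is a constant $C$ such that*

$$\sum_S u(S)\,K(\mathbf x_S)\ \ge\ -C$$

*for all tuples $\mathbf x$ of binary strings.*

**Proof:** Let $u$ be an information inequality, and put $m(\mathbf x)=2^{-K(\mathbf x)}$. For $S\neq\emptyset$ the marginal $m^S$ is lower semicomputable with sum at most one, so it is $O(2^{-K(\mathbf x_S)})$. Extending $\mathbf x_S$ by empty strings gives the opposite bound. Thus

$$-\log m^S(\mathbf x_S)=K(\mathbf x_S)+O(1).\tag{2}$$

Choose a rational $\lambda>0$ with $2\lambda\kappa(u)\le1$. By Corollary 3.1 the vector $v=\delta_N+2\lambda u$ is subnormalized. Put $w=\frac12v+\frac12\delta_N=\delta_N+\lambda u$.

Take a computable non-decreasing sequence of non-negative rational functions $m_j$, each given by a finite list of its non-zero values, which converges to $m$. Define

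$$\mu(\mathbf x)=\sup_j\ (m_j)_w(\mathbf x).$$

This function is lower semicomputable, because $w$ is computable. Every initial part of the sequence is supported on a finite product space, so Theorem 5.2 applies to it with $\alpha=\frac12$. By monotone convergence $\mu$ has a finite sum. The coding theorem gives $\mu\le C'm$ for a constant $C'$.

Monotone convergence also gives $m_j^S\to m^S>0$ for every $S$. Hence $m_w\le\mu\le C'm$, that is,

$$\prod_S m^S(\mathbf x_S)^{\lambda u(S)}\le C'\quad\text{for all }\mathbf x .$$

Taking logarithms and using (2) yields the required inequality.

The converse is the easy half of the theorem of Hammer et al. (2000). If $\mathbf x$ encodes $r$ independent samples from $P$, the expectation of $K(\mathbf x_S)$ is $rH_P(S)+O(\log r)$. Take expectations, divide by $r$ and let $r\to\infty$. □

*Remark* The constant $C$ depends on $u$ and on the reference machine, but not on the lengths of the strings. The proof does not cover non-computable coefficients. Nor does it give one constant for all information inequalities of bounded norm over a given $N$. I leave both questions open.

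## 6 CONCLUSIONS

The ratio of marginals attached to a Bayesian network belongs to a convex family of formulas whose mass never exceeds one. Section 3 describes this family by a flow condition and an entropy inequality (Theorem 3.1). Section 4 shows that experts with unit weights and disjoint areas covering $N$ must be arranged in a chain, and that the homogeneous integer members of the family are the Bayesian networks. From four variables on, real weights give infinitely many further extreme formulas (Theorem 4.2).

Every information inequality contributes a member of the family. Section 5 uses this to pass from averages to single configurations with no loss depending on their size. The results are an exact tail bound for balanced inequalities (Theorem 5.1) and constant precision for prefix complexity (Theorem 5.3).

## References

M. Abo Khamis, H. Q. Ngo and D. Suciu (2025). PANDAExpress: a simpler and faster PANDA algorithm. Preprint.

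N. Alon, I. Newman, A. Shen, G. Tardos and N. Vereshchagin (2007). Partitioning multi-dimensional sets in a small number of "uniform" parts. *European Journal of Combinatorics* 28.

E. A. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis* 19.

T. H. Chan (2003). Balanced information inequalities. *IEEE Transactions on Information Theory* 49.

H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.

E. Friedgut (2004). Hypergraphs, entropy, and inequalities. *American Mathematical Monthly* 111.

D. Gale (1957). A theorem on flows in networks. *Pacific Journal of Mathematics* 7.

D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin (2000). Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences* 60.

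D. Hammer and A. Shen (1998). A strange application of Kolmogorov complexity. *Theory of Computing Systems* 31.

F. Matúš (2007). Infinitely many information inequalities. *IEEE International Symposium on Information Theory*.

O. Richardson and J. Y. Halpern (2021). Probabilistic dependency graphs. *AAAI Conference on Artificial Intelligence*.

S. Riis (2007). Information flows, graphs and their guessing numbers. *Electronic Journal of Combinatorics* 14.

A. Shen, V. A. Uspensky and N. Vereshchagin (2017). *Kolmogorov Complexity and Algorithmic Randomness*. American Mathematical Society.

M. Studený (1998). Bayesian networks from the point of view of chain graphs. *Uncertainty in Artificial Intelligence* 14; arXiv:1301.7414.

M. Studený (2005). *Probabilistic Conditional Independence Structures*. Springer.

M. Studený and D. Haws (2013). On polyhedral approximations of polytopes for learning Bayesian networks. *Journal of Algebraic Statistics* 4; arXiv:1107.4708.

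M. Studený and J. Vomlel (2011). On open questions in the geometric approach to structural learning Bayesian nets. *International Journal of Approximate Reasoning* 52.

Z. Zhang and R. W. Yeung (1997). A non-Shannon-type conditional inequality of information quantities. *IEEE Transactions on Information Theory* 43.

Z. Zhang and R. W. Yeung (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory* 44.
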